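\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Linear Independence of Layers and\\ Unique Factorization of Transformers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear independence of neurons is what allows the parameters of a network to be read off from its function. We study the corresponding question for Transformers: when do two of them compute the same function? Earlier answers concern one layer, or deep models at generic parameters. We give the answer at every parameter for pre-normalized softmax Transformers on real input vectors, including the blocks of LLaMA and GPT-2. Two such models, of any depths and with any numbers of heads and neurons, agree on an open set only if they agree sublayer by sublayer once constant sublayers are absorbed. Each sublayer has an explicit normal form. We also show that every linear relation among the neurons and heads of a Transformer is a sum of relations inside single sublayers.
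\end{abstract}

\section{Introduction}

Zhang \cite{Zhang} asked for which parameters the neurons of a deep network are linearly dependent, with the aim of showing that only the obvious coincidences occur. Such a result describes all parameters that realize a given function. Degenerate parameters matter here as much as generic ones, because a small model sits inside an overparameterized one at a degenerate point. We take up the problem for Transformers:

\begin{center}
\textit{Given two Transformers with arbitrary depths, arbitrary numbers of heads and neurons,\\ and arbitrary weights, when do they compute the same function?}
\end{center}

Three kinds of change evidently preserve the function.
\begin{itemize}
\item[(a)] A sublayer that only adds a constant can be absorbed into the preceding bias.
\item[(b)] Inside an attention sublayer, heads can be reordered, their matrices can be refactored, and heads with equal scores can be merged.
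\item[(c)] Inside an MLP sublayer, neurons can be reordered and merged, and the identity $\sigma(t)-\sigma(-t)=t$ of SiLU and GELU can be applied.
\end{itemize}
Our main result, Theorem \ref{thm:main}, says that this list is complete for the blocks of LLaMA and GPT-2. The nontrivial sublayers therefore generate a free monoid under composition. No choice of weights makes two different sublayers commute, lets later layers undo earlier ones, or lets a wider and shallower Transformer reproduce a deeper one exactly. The function determines the residual stream at every depth, and the attention pattern of every head that is not cancelled inside its own sublayer. Full-rank embedding and unembedding matrices add only one global orthogonal change of basis (Corollary \ref{cor:lm}). Theorem \ref{thm:indep} answers Zhang's question for these models.

For tanh networks, identifiability was proved by Sussmann \cite{Sussmann} for one hidden layer, by Fefferman \cite{Fefferman} for generic deep networks, and by Vla\v{c}i\'c and B\"olcskei \cite{VB} at all parameters. Generic polynomial activations are treated in \cite{KMMM,CH}. Residual connections bring a new difficulty, since neurons can move between layers at degenerate parameters. For polynomial residual networks the classification there is open \cite{DMK}. For attention, \cite{HMK} treats deep models without softmax and \cite{Tran} treats one multi-head softmax layer. The deep softmax case is listed as open in \cite{SMBK}, and has since been studied in \cite{Sarangi,Konda,Extraction}. To our knowledge, the identifiability results for deep softmax models all assume generic parameters. We need no such assumption on either model, and their depths and numbers of units may differ.

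The classical method follows the poles of the activation into the complex domain. In a Transformer these poles interact with those of the softmax and with the branch points of the normalization. We avoid tracking them, in two steps. First, a transcendence theorem of Ax--Schanuel type shows that an identity between Transformers remains true when all attention weights and activation gates are frozen at their values on one input. Frozen attention is a familiar device in interpretability \cite{Elhage}; the point here is that freezing preserves identities. Second, the frozen model is algebraic, and we examine it where the first normalization has a pole. There the first sublayer makes the residual stream infinite. All later normalizations then return finite vectors, so the pole reveals the first sublayer alone.

Section \ref{sec:not} fixes the model and Section \ref{sec:prep} carries out the two steps. Section \ref{sec:theory} proves the theorems, first for a general class of sublayers and then for the standard ones. Section \ref{sec:misc} treats language models and shows why the hypotheses are needed.

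\section{Notations and Assumptions}\label{sec:not}

An input is a sequence $X=(x_1,\dots,x_n)\in(\bR^d)^n$ of $n$ tokens. The normalization is
\[
N(x)=\frac{x}{\nu(x)},\qquad \nu(x)=\sqrt{1+\ip xx},
\]
applied to each token. It maps $\bR^d$ bijectively onto the open unit ball. The pairing $\ip xy=\sum_k x_ky_k$ is bilinear, also for complex vectors. We write $\Phi$ for the standard normal distribution function, and $\tau_c$ for the map that adds $c\in\bR^d$ to every token.

\begin{defn}[Sublayers and stacks]\label{def:general}
A \emph{gate} is a real analytic function of $U\in(\bR^d)^n$ that is algebraic over the field generated over $\bR$ by finitely many functions $e^{f}$ and $\Phi(f)$. Here each $f$ is real analytic and algebraic over $\bR(U)$. An \emph{update} is a map
\[
M(U)=P(U,\gamma(U))\in(\bR^d)^n,
\]
where $\gamma$ is a finite list of gates and $P$ is a real polynomial map. Both $P$ and $\gamma$ are part of the data. The associated \emph{sublayer} is $T(X)=X+M(N(X))$. A \emph{stack} is a composition
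\[
F=T_L\circ\dots\circ T_1\circ\tau_c,\qquad L\ge0,
\]
and its \emph{states} are $H_0=\tau_c(X)$ and $H_l=T_l(H_{l-1})$.
\end{defn}

A sublayer is analytic and differs from the identity by a bounded map. By Brouwer's theorem it is surjective. Two stacks that agree on a nonempty open set agree everywhere.

\begin{defn}[Freezing]
The update $M$ \emph{frozen at} $W$ is the polynomial map $U\mapsto P(U,\gamma(W))$. A stack \emph{frozen at the input} $Z$ is obtained by freezing each $M_l$ at $N(H_{l-1}(Z))$. The normalizations are not frozen. The result is a \emph{polynomial stack}, meaning that its updates are real polynomial maps.
\end{defn}

We fix an activation $\sigma(t)=t\varphi(t)$, where $\varphi(t)$ is one of
\[
\frac1{1+e^{-t}},\qquad \Phi(t),\qquad \frac{1}{1+e^{-\alpha t-\alpha' t^3}}\quad(\alpha,\alpha'>0).
\]
These give SiLU, GELU and the tanh form of GELU. In each case $\varphi(-t)=1-\varphi(t)$.

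\begin{defn}[Standard sublayers]\label{def:standard}
A \emph{standard} update has one of two types.
\begin{itemize}
\item[(a)] \emph{Attention}, with any finite number of heads:
\[
M(U)_i=b+\sum_h\sum_j\pi^h_{ij}(U)\,V_hu_j,\qquad
\pi^h_{ij}(U)=\operatorname{softmax}_j\ip{a^h_{i-j}(u_i)}{u_j},
\]
where $a^h_s(u)=K_h^\top R_h^s(Q_hu+q_h)$ and $R_h$ is orthogonal. The sequence $a^h=(a^h_s)_{s\in\mathbb Z}$ of affine maps is the \emph{circuit} of the head. The $d\times d$ matrix $V_h$ is the product of its output and value matrices. The index $j$ runs over $j\le i$ (causal) or over all positions (bidirectional), with one convention used throughout.
\item[(b)] \emph{MLP}, with any finite number of neurons:
\[
M(U)_i=b+\sum_k v_k\,\lambda_k(u_i)\,\sigma(t_k(u_i)),
\]
where $v_k\in\bR^d$ and $\lambda_k,t_k$ are affine functions. The MLP is \emph{plain} if all $\lambda_k=1$. The general case includes SwiGLU and GEGLU.
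\end{itemize}
The gates are the $\pi^h_{ij}$ and the $\varphi(t_k(u_i))$.
\end{defn}

For standard updates we assume that one polynomial of degree $\rho\ge1$, with nonzero constant term, annihilates all the matrices $R_h$, and that
\begin{equation}\label{eq:n}
n\ge 2\rho+1 .
\end{equation}
Without rotary encoding $R_h=I$, and this says $n\ge3$. With a fixed rotary encoding, $\rho$ can be taken to be the head dimension.

\begin{defn}[Normal form]
The \emph{normal form} of an attention update consists of $b$ and the matrices $V(a)=\sum_{h:\,a^h=a}V_h$, indexed by circuits $a$.

For MLPs, fix one representative $t$ of each pair $\pm t$ of nonconstant affine functions. Using $\sigma(-t)=\sigma(t)-t$ and collecting terms, write the update of a token as
\[
P_0(u)+\sum_tP_t(u)\,\sigma(t(u)),
\]
where the $P_t$ are affine maps and $P_0$ is a polynomial map of degree at most two. These maps are its \emph{normal form}.

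An update is \emph{trivial} if all $V(a)$ vanish, respectively if all $P_t$ vanish and $P_0$ is constant. A standard stack is \emph{reduced} if none of its updates is trivial.
\end{defn}

A trivial sublayer is a translation, so it can be absorbed into the preceding bias $b$ or into $c$. Thus every standard stack can be reduced by inspecting its weights.

\begin{remark}
RMSNorm with a common constant $\varepsilon>0$ becomes $N$ after the residual stream is divided by $\sqrt{d\varepsilon}$ and the gains are absorbed into the weights. Hence LLaMA blocks form standard stacks without biases. Grouped-query attention is a special choice of weights.

LayerNorm reads only the component of the stream orthogonal to $(1,\dots,1)$. On that hyperplane it is RMSNorm followed by an affine map; see \cite{Slice}. Value biases can be absorbed into $b$, and key biases have no effect when $R_h=I$. Hence GPT-2 blocks form standard stacks on this hyperplane, with plain MLPs.
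\end{remark}

\section{Preparing Lemmas and Propositions}\label{sec:prep}

Let $\mathcal M$ be the fraction field of the ring of complex-valued real analytic functions of $X\in\bR^k$. In the applications $k=nd$.

\subsection{Freezing the Gates}

For $m=0$ the next lemma is a form of Ax's theorem \cite{Ax}, and that case suffices for SiLU and the tanh form of GELU. We follow Ax's method and handle $\Phi$ through a structure equation, in the spirit of \cite{BCFN}.

We use the following fact \cite[Proposition 4]{Rosenlicht}. Let $\delta$ be the universal derivation of a field over $\bC$, and let $c_1,\dots,c_p\in\bC$ be linearly independent over $\bQ$. If $\sum_i c_i\,\delta u_i/u_i+\delta v=0$, then all $u_i$ and $v$ lie in $\bC$.

\begin{lemma}[transcendence]\label{lem:ax}
Let $g_1,\dots,g_r$ and $f_1,\dots,f_m$ be real analytic on $\bR^k$. Suppose that the $g_i$ are linearly independent over $\bQ$ modulo constants. Suppose also that the $f_a$ are nonconstant with distinct squares, and that each $f_a^2$ is a rational linear combination of the $g_i$ plus a constant. Then the field generated over $\bC$ by $X$ and all $g_i$, $e^{g_i}$, $f_a$, $\Phi(f_a)$ has transcendence degree at least $k+r+m$.
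\end{lemma}

\begin{proof}
We work with the K\"ahler differentials of $\mathcal M$ over $\bC$, with exterior derivative $\delta$. Each partial derivative $\partial$ gives a contraction $\iota_\partial$ and a Lie derivative $\iota_\partial\delta+\delta\iota_\partial$. Let $\mathcal V$ be the complex vector space of $1$-forms killed by all these contractions and Lie derivatives.

Elements of $\mathcal V$ that are independent over $\bC$ are independent over $\mathcal M$. Indeed, if one coefficient of a shortest relation is normalized to $1$, the Lie derivatives show that all its coefficients are constant. By contraction, they stay independent when $\delta X_1,\dots,\delta X_k$ are added. The transcendence degree of a family is the dimension of the span of its differentials. So it suffices to find $r+m$ independent elements of $\mathcal V$ in that span.

The closed forms $\omega_i=\delta(e^{g_i})/e^{g_i}-\delta g_i$ lie in $\mathcal V$. They are independent: write the coefficients of a relation as integer combinations of $\bQ$-independent numbers, and apply the fact above. Let $\mathcal W$ be their complex span. Put
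\[
t_a=f_a^2/2,\qquad E_a=e^{-t_a},\qquad y_a=\sqrt{2\pi}\,\Phi(f_a)/E_a,
\]
\[
\eta_a=\delta E_a/E_a+\delta t_a,\qquad \zeta_a=E_a(\delta y_a-y_a\,\delta t_a-\delta f_a).
\]
By hypothesis $E_a$ is algebraic over the $e^{g_i}$, and $\eta_a$ is a nonzero element of $\mathcal W$. Moreover, $\eta_a=\eta_b$ only if $t_a-t_b$ is constant. Direct computation gives $\iota_\partial\zeta_a=0$ and $\delta\zeta_a=\eta_a\wedge\zeta_a$, so $\zeta_a\in\mathcal V$. It remains to show that the $\zeta_a$ are independent modulo $\mathcal W$.

Suppose $\sum_{a\in S}c_a\zeta_a=\omega\in\mathcal W$, with nonzero constants $c_a$ and a minimal nonempty set $S$. Applying $\delta$ gives $\sum c_a\eta_a\wedge\zeta_a=0$. By the independence statement above, this holds in the exterior square of $\mathcal V$ over $\bC$. Contracting with any linear functional $\mu$ on $\mathcal V$ gives $\sum c_a\mu(\eta_a)\zeta_a\in\mathcal W$. By minimality, all $\eta_a$ with $a\in S$ equal one form $\eta$. Then $\eta\wedge\omega=0$, so $\omega$ is a constant multiple of $\eta$.

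Fix one index in $S$ and denote its functions by $f,t,E$. For $a\in S$, the function $E_a$ is a constant multiple of $E$, and $f_a^2=2t+\kappa_a$ with distinct constants $\kappa_a$. Also $\eta=E(\delta y_0-y_0\,\delta t)$ for $y_0=-1/E$. Dividing our relation by $E$, we find $y\in\mathcal M$ and nonzero constants $c_a'$ with
\[
\delta y=\Big(y+\sum_{a\in S}c_a'/f_a\Big)\delta t .
\]
So $y$ is algebraic over $\bC(t)$ and $dy/dt-y=\sum c'_a/f_a$. Since the $\kappa_a$ are distinct, some automorphism of the algebraic closure of $\bC(t)$ over $\bC(t)$ negates $f$ and fixes the other $f_a$. Subtracting the conjugate equation and rescaling, we get an algebraic $z$ with $dz/dt-z=1/f$, that is,
\[
dz/df-fz=1 .
\]
The average of the conjugates of $z$ over $\bC(f)$ is a rational solution. A rational solution has no finite pole, and comparing degrees excludes a polynomial solution. This is a contradiction.
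\end{proof}

An \emph{expression} is a function built from its variables and real constants by sums, products and the operation $h\mapsto1/\nu(h)$. Every state of a stack is an expression in the input and the gate values.

\begin{prop}[freezing preserves identities]\label{prop:freeze}
Consider finitely many stacks. Let $\Gamma(X)$ be a finite list of gates, each evaluated at a normalized state $N(H_l(X))$ of one of the stacks, and suppose the list includes all gate values used by the stacks. Let $\mathcal E$ be an expression. If $\mathcal E(X,\Gamma(X))=0$ on a nonempty open set, then $\mathcal E(X,\Gamma(Z))=0$ for all $X$ and $Z$. In particular, equal stacks remain equal when both are frozen at the same input.
\end{prop}

\begin{proof}
Each normalized state maps onto an open set, so substituting it preserves the algebraic relations in Definition \ref{def:general}. Let $f_1,\dots,f_m$ represent, up to sign, the nonconstant arguments of $\Phi$ that occur in $\Gamma$. Let $g_1,\dots,g_r$ be a basis modulo constants of the rational span of the $f_a^2$ and of all exponents that occur in $\Gamma$. Put $\Theta=(e^{g_i},\Phi(f_a))_{i,a}$.

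The entries of $\Gamma$ are algebraic over $\bC(\Theta)$. Hence the states, and with them the $g_i$ and $f_a$, are algebraic over $\bC(X,\Theta)$. By Lemma \ref{lem:ax}, the $k+r+m$ entries of $(X,\Theta(X))$ are algebraically independent.

The analytic function $\Psi(X,Z)=\mathcal E(X,\Gamma(Z))$ is algebraic over $\bC(X,\Theta(Z))$ and vanishes for $Z=X$. If $\Psi\ne0$, it satisfies an equation $\sum_j p_j(X,\Theta(Z))\Psi^j=0$ with polynomials $p_j$ and $p_0\ne0$. Setting $Z=X$ gives $p_0(X,\Theta(X))=0$, a contradiction.
\end{proof}

\subsection{Poles of Polynomial Stacks}

A \emph{degree} on a field containing $\bC$ is the negative of a real valuation that is trivial on $\bC$. Thus $\deg(ab)=\deg a+\deg b$ and $\deg(a+b)\le\max(\deg a,\deg b)$. Every degree extends to every algebraic extension. The degree of a vector or matrix is the largest degree of an entry. We call a vector $h$ \emph{large} if
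\[
\deg h>0\qquad\text{and}\qquad \deg\ip hh=2\deg h .
\]
In that case $\deg\nu(h)=\deg h$ and $\deg N(h)=0$, for either choice of square root. Adding a vector of degree at most $0$ to a large vector gives a large vector. Therefore
\begin{equation}\label{eq:large}
\text{once all tokens are large, they stay large under every polynomial sublayer.}
\end{equation}

Let $\mathcal K\subset\mathcal M$ be the field of functions algebraic over $\bC(X)$. It contains the states of every polynomial stack. The entries of $U=N(X)$ are algebraically independent, and $x_i=u_i/\sqrt{1-\ip{u_i}{u_i}}$. So the total degree on $\bC(U)$ extends to $\mathcal K$. We fix one extension and call it the \emph{standard degree}. It satisfies $\deg U=1$ and $\deg X=0$.

\begin{lemma}[only the first sublayer has a pole]\label{lem:pole}
Consider a polynomial stack with $c=0$ whose first update is nonconstant at every position. For the standard degree, all tokens of $H_1,\dots,H_L$ are large. Hence, for any polynomials $r_1,\dots,r_L$,
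\[
\deg\Big(\sum_{l=1}^L r_l(N(H_{l-1}))-r_1(U)\Big)\le0 .
\]
\end{lemma}

\begin{proof}
A nonconstant real polynomial vector $p(U)$ is large, because a sum of squares of real forms vanishes only if all the forms do. Since $\deg X=0$, all tokens of $H_1$ are large. Now apply \eqref{eq:large}.
\end{proof}

The next lemma is needed only for models with biases.

\begin{lemma}[no hidden shift]\label{lem:shift}
Let $d\ge3$. Let $G$ and $G'$ be polynomial stacks on one token, without initial translation. Suppose that all their updates are affine and that both first updates are nonconstant. If $c\in\bR^d$ and $G(y)=G'(y+c)$ for all $y$, then $c=0$.
\end{lemma}

\begin{proof}
Suppose $c\ne0$. Let $Y$ be the smooth irreducible complex quadric $1+\ip{y+c}{y+c}=0$. Extend the pole order along $Y$ to a degree on $\mathcal K$. No nonzero quadratic form in $y+c$ vanishes on $Y$. So the first update of $G'$, evaluated at $N(y+c)$, is large. By \eqref{eq:large}, $\deg G'(y+c)>0$. We get a contradiction by showing that $\deg G(y)\le0$.

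The states of $G$ satisfy
\[
h_0=y,\qquad h_l=h_{l-1}+A_lh_{l-1}/\nu_l+b_l,\qquad \nu_l^2=1+\ip{h_{l-1}}{h_{l-1}},
\]
with $A=A_1\ne0$. As long as the $\nu_l$ have degree $0$, the states have degree at most $0$, and we can reduce this recursion to the residue field. That field is algebraic over $\bC(Y)$. So it suffices to show that, in an algebraic extension of $\bC(Y)$, the recursion never produces $\nu_l=0$. On $Y$ we have $\nu_1^2=-2\ip cy-|c|^2\ne0$. For the later steps we choose a degree on $\bC(Y)$ and extend it. There are two cases.

\begin{itemize}
\item[(a)] \emph{The form $\ip y{Ay}$ is not a multiple of $\ip yy$.} Give a regular function on $Y$ the least degree of a polynomial representing it. This defines a degree, because $\bC[y]/(\ip yy)$ is a domain for $d\ge3$. We have $\deg y=1$, $\deg\nu_1=\frac12$ and $\deg h_1=1$. Moreover,
\[
\nu_2^2=2\ip y{Ay}/\nu_1+(\text{terms of degree at most }1),
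\]
so $\deg\nu_2^2=\frac32$. Suppose $\deg h_{l-1}=1$ and $\deg\nu_l^2=\frac32$. Then the next update has degree at most $\frac14$, and $\deg(\nu_{l+1}^2-\nu_l^2)\le\frac54$. By induction, $\deg\nu_l^2=\frac32$ for all $l\ge2$.

\item[(b)] \emph{$A=aI+J$ with $J$ skew-symmetric.} The top eigenspace of $A^\top A=a^2I-J^2$ has dimension at least two. So there is a real unit vector $e\perp c$ with $|Ae|=\|A\|$. The point
\[
y^*=-c/2+\sqrt{-1}\,\sqrt{1+|c|^2/4}\;e
\]
lies on the irreducible hyperplane section $\{\nu_1^2=0\}$ of $Y$, and $\operatorname{Re}\ip{Ay^*}{Ay^*}\le-\|A\|^2<0$. Take as degree the pole order along this section. Then $Ay/\nu_1$ is large, and so is $h_1$. By \eqref{eq:large}, no later $\nu_l$ vanishes.\qedhere
\end{itemize}
\end{proof}

\subsection{Single Sublayers}

Freeze a standard update at $W=(w_1,\dots,w_n)$, and regard its last output token as a function of its last input token $u$. Up to a term independent of $u$, this function is
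\[
m_W(u)=\sum_a\pi^a_{nn}(W)\,V(a)u
\qquad\text{or}\qquad
m_W(u)=P_0(u)+\sum_tP_t(u)\,t(u)\,\varphi(t(w_n)),
\]
according to the type. Here $\pi^a$ is the attention pattern of the circuit $a$. The next lemma is a variant of known one-layer independence results; compare \cite{Sussmann,Martinelli,Tran}.

\begin{lemma}\label{lem:one}
\begin{itemize}
\item[(a)] If an attention update has $m_W$ independent of $w_1,\dots,w_{n-1}$, then $V(a)=0$ for all $a\ne0$. Hence $m_W(u)=V(0)u/n$.
\item[(b)] If a standard update has $m_W$ constant in $u$ for all $W$ in a nonempty open set, then it is trivial. So for a nontrivial update, $m_W$ is nonconstant for $W$ in a dense open set.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Circuits satisfy a common linear recurrence of order $\rho$ that can be run in both directions. By \eqref{eq:n}, a circuit is determined by $a_1,\dots,a_{n-1}$, and a nonzero circuit has at least two nonzero terms among these. Fix a value of $w_n$ at which distinct maps among $0$ and these finitely many $a_s$ take distinct values. Put $t_s=\ip{a_s(w_n)}{w_{n-s}}$. Then
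\[
1/\pi^a_{nn}=1+C_a\sum_{s=1}^{n-1}e^{t_s},\qquad C_a>0,
\]
is an entire function of the other tokens, which we now take to be complex.

Let $a\ne0$ and $S=\{1\le s<n:a_s\ne0\}$. The forms $t_s$, $s\in S$, are independent, and $|S|\ge2$. The poles of $\pi^a_{nn}$ form a nonempty smooth hypersurface $\Sigma_a$, on which $\sum_{s\in S}e^{t_s}$ is a nonzero constant. No open piece of $\Sigma_a$ lies in a hyperplane. On such a piece the normal direction would be constant, hence so would the ratios $e^{t_s-t_{s'}}$, and hence every $t_s$. This is impossible on a hypersurface.

Suppose $V(a)\ne0$. Since $\sum_{a'}\pi^{a'}_{nn}V(a')$ has no poles, an open piece of $\Sigma_a$ lies in some $\Sigma_{a'}$ with $a'\ne a$. Their normals are proportional there. So $a'$ has the same set $S$, we have $a'_s(w_n)=\kappa_sa_s(w_n)$ with constants $\kappa_s\ne0$, and $\kappa_se^{(\kappa_s-1)t_s}$ does not depend on $s\in S$. Thus $(\kappa_s-1)t_s-(\kappa_{s'}-1)t_{s'}$ is locally constant on the piece. This forces all $\kappa_s=1$, so $a'=a$, a contradiction.

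(b) By analyticity the hypothesis holds for all $W$. For attention, apply (a). For an MLP it suffices to show that $1$ and the functions $\varphi(t(w))$ are linearly independent. Indeed, $P_0$ and each $P_t\,t$ are then constant, which forces $P_t=0$.

Restrict to a generic line with coordinate $z$, and use $\varphi(-t)=1-\varphi(t)$. This gives functions $\varphi(gz+\beta)$ with distinct pairs $(g,\beta)$ and $g>0$. For either form of GELU they tend to $0$ as $z\to-\infty$, and the ratio of any two tends to $0$ or $\infty$. Independence follows by ordered growth, as in \cite{Zhang}. For the logistic function, take a term of a relation with the largest $g$. Its pole $(\pi\sqrt{-1}-\beta)/g$ is not a pole of any other term, so no relation exists.
\end{proof}

\section{Theory of General Sublayers}\label{sec:theory}

We begin with the whole class of Definition \ref{def:general}, where the argument is shortest. This class includes normalized queries and keys, sliding windows, positional score biases, gated attention, parallel attention and MLP blocks, and softmax mixtures of experts.

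\begin{thm}[Unique factorization, general sublayers]\label{thm:general}
Let $F=T_L\circ\dots\circ T_1$ and $F'=T'_{L'}\circ\dots\circ T'_1$. Suppose that every update satisfies $P(0,\cdot)=0$, and that no update vanishes identically at any position. If $F=F'$ on a nonempty open set, then $L=L'$ and $T_l=T_l'$ for all $l$.
\end{thm}

\begin{proof}
We use induction on $L+L'$ and may assume $L\ge1$. For $Z$ in a dense open set, the first update of each nonempty stack is nonzero at every position when evaluated at $N(Z)$. Freeze at such a $Z$. The frozen first updates $p,p'$ vanish at $0$, so they are nonconstant at every position. If $L'=0$, put $p'=0$.

The frozen stacks are equal by Proposition \ref{prop:freeze}. Lemma \ref{lem:pole} gives $\deg(p(U)-p'(U))\le0$, and hence $p=p'$. In particular $L'\ge1$. Evaluating at $N(Z)$ gives $M_1(N(Z))=M_1'(N(Z))$, so $T_1=T_1'$. This map is surjective and can be cancelled.
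\end{proof}

\subsection{Standard Transformers}

For standard sublayers we can remove the condition on positions and allow biases. The tool is a \emph{reduction to one token}.

Freeze a stack at $Z$, and fix a position $j$ and a unit vector $e$. Put $x_j=y$ and $x_i=\xi e$ for $i\ne j$, and let $\xi\to+\infty$. The updates are bounded, so at every depth the normalized tokens other than the $j$-th tend to $e$. Let $p_l^{ij}(u)$ be the $i$-th token of the $l$-th frozen update, evaluated with $u$ in position $j$ and $e$ elsewhere. In the limit, token $j$ follows the one-token polynomial stack
\[
h_0=y+c,\qquad h_l=h_{l-1}+p_l^{jj}(N(h_{l-1})),
\]
and the updates at position $i$ add up to $\sum_lp_l^{ij}(N(h_{l-1}))$. Up to a constant, $p_1^{nn}$ is the map $m_W$ of the first update, with $W=N(\tau_cZ)$.

\begin{thm}[Linear independence of neurons and heads]\label{thm:indep}
Let $H_0,\dots,H_L$ be the states of a reduced standard stack, and let $\widetilde M_1,\dots,\widetilde M_L$ be any standard updates. If $\sum_l\widetilde M_l(N(H_{l-1}))$ is constant on a nonempty open set, then every $\widetilde M_l$ is trivial.
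\end{thm}

\begin{proof}
After translating the input we may assume $c=0$. Apply Proposition \ref{prop:freeze}, reduce to token $n$, and read the identity at position $n$. This shows that $\sum_l\tilde p_l^{\,nn}(N(h_{l-1}))$ is constant, where $\tilde p_l^{\,nn}$ comes from $\widetilde M_l$.

For $Z$ in a dense open set, $p_1^{nn}$ is nonconstant by Lemma \ref{lem:one}(b). For these $Z$, Lemma \ref{lem:pole} shows that $\tilde p_1^{\,nn}$ is constant. By Lemma \ref{lem:one}(b), $\widetilde M_1$ is trivial. Since $T_1$ is surjective, we can take $H_1$ as the new input and continue by induction.
\end{proof}

A linear combination of neurons, or of coordinates of head outputs, from one sublayer is a coordinate of a standard update. So, modulo constants, every linear relation in a Transformer is a sum of relations inside single sublayers, and these can be read off from the normal forms.

\begin{thm}[Unique factorization of Transformers]\label{thm:main}
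Let $F=T_L\circ\dots\circ T_1\circ\tau_c$ and $F'=T'_{L'}\circ\dots\circ T_1'\circ\tau_{c'}$ be reduced standard stacks. Assume one of the following.
\begin{itemize}
\item[(i)] $c=c'=0$ and all updates vanish at $0$, as in LLaMA.
\item[(ii)] $d\ge3$ and all MLPs are plain, with arbitrary biases, as in GPT-2.
\end{itemize}
Then $F=F'$ on a nonempty open set if and only if $c=c'$, $L=L'$, and for every $l$ the sublayers $T_l$ and $T_l'$ have the same type and the same normal form. In that case the two models agree on inputs of every length.
\end{thm}

\begin{proof}
A normal form determines its update at every length, which proves sufficiency and the last sentence. For necessity we use induction on $L+L'$. The case $L=L'=0$ is clear. By symmetry and a translation of the input, assume $L\ge1$ and $c=0$.

Freeze both stacks at $Z$ and reduce to token $n$. By Proposition \ref{prop:freeze} we obtain one-token polynomial stacks with $G(y)=G'(y+c')$. By Lemma \ref{lem:one}(b), for $Z$ in a dense open set, the first update of each nonempty one is nonconstant. Lemma \ref{lem:pole} gives $\deg G>0$, whereas $\deg(y+c')\le0$. Hence $L'\ge1$. Next, $c'=0$. This is assumed in case (i). In case (ii) all frozen updates are affine, so it follows from Lemma \ref{lem:shift}.

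Applying Lemma \ref{lem:pole} to both sides, we find that $p_1^{nn}-p_1'^{\,nn}$ is constant. By analyticity, the first updates satisfy
\begin{equation}\label{eq:mW}
m_W(u)-m'_W(u)\ \text{ is constant in $u$, for every $W$.}
\end{equation}

We claim that they have the same type. Suppose that $M_1$ is attention and $M_1'$ is an MLP. The map $m'_W$ depends on $W$ only through $w_n$. By \eqref{eq:mW} and Lemma \ref{lem:one}(a), $M_1$ is uniform attention with a matrix $V=V(0)\ne0$. Also, wherever the MLP is frozen, it acts on a token as $u\mapsto Vu/n$ plus a constant. Now reduce to token $1$ instead. Both $p_1^{11}$ and $p_1'^{\,11}$ are nonconstant. Comparing the outputs at position $n$ by Lemma \ref{lem:pole}, we see that $p_1^{n1}-p_1'^{\,n1}$ is constant. But $p_1^{n1}(u)$ is $Vu/n$ plus a constant, while $p_1'^{\,n1}$ is constant. This contradiction proves the claim.

Thus $M_1'-M_1$ is a standard update. By \eqref{eq:mW} and Lemma \ref{lem:one}(b), it is trivial. So the two normal forms differ only by a constant $b$, and $T_1'=\tau_b\circ T_1$. In case (i), evaluation at $0$ gives $b=0$. Cancelling the surjection $T_1$ gives
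\[
T_L\circ\dots\circ T_2=T'_{L'}\circ\dots\circ T_2'\circ\tau_b .
\]
The induction hypothesis applies in both cases. It gives $b=0$, $L=L'$ and the equality of the remaining normal forms.
\end{proof}

\begin{remark}
The theorem identifies minimal models. Suppose that in each sublayer the heads have distinct circuits and nonzero $V_h$. Suppose also that the $t_k$ are nonconstant and distinct up to sign, with $v_k\lambda_k\ne0$. Then any reduced stack of the same class with the same function has the same depth, and has at least as many heads or neurons in every sublayer.
\end{remark}

The generalized neurons of \cite{Zhang} include derivatives with respect to the parameters. These also separate by layers.

\begin{prop}[parameter derivatives]
Consider a standard stack without biases in which no update vanishes identically at any position. Let a dot denote the derivative in some direction of its weights. If $\dot F=0$, then $\dot M_l=0$ for every $l$. Hence the differential of the map from weights to functions has rank equal to the sum of the ranks for the individual sublayers.
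\end{prop}

\begin{proof}
By the chain rule,
\[
\dot F=\sum_lJ_L\cdots J_{l+1}\,\dot M_l(N(H_{l-1})),\qquad J_l=I+DM_l(N(H_{l-1}))\,DN(H_{l-1}).
\]
The maps $DM_l$ and $\dot M_l$ are polynomials in $U$ and gates. The polynomial for $\dot M_l$ vanishes at $U=0$ for all gate values. Also $DN(h)=(I-N(h)N(h)^\top)/\nu(h)$. So Proposition \ref{prop:freeze} applies to the identity $\dot F=0$.

Freeze at $Z$ as in the proof of Theorem \ref{thm:general}. By Lemma \ref{lem:pole}, $\deg(J_l-I)<0$ for $l\ge2$, and all terms with $l\ge2$ have degree at most $0$. Hence the frozen $\dot M_1$ is constant, and therefore zero. Evaluating at $N(Z)$ gives $\dot M_1=0$. Now take $H_1$ as the input and continue.
\end{proof}

\section{Misc}\label{sec:misc}

\subsection{Embeddings and Logits}

A \emph{language model} sends a sequence $Y$ of real vectors, indexed by the vocabulary, to the logits $W_UN(F(W_EY))$. The matrices act on each token. An orthogonal change of basis of the residual stream is known to preserve this function \cite{Slice}.

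\begin{cor}\label{cor:lm}
Consider two language models of widths $d$ and $d'$. Suppose that $W_E,W_U$ have rank $d$ and $W_E',W_U'$ have rank $d'$. Suppose that the stacks are reduced and standard, and that both satisfy (i) or both satisfy (ii). The models agree on a nonempty open set if and only if $d=d'$, $L=L'$, and there is an orthogonal matrix $O$ with
\[
W_E'=OW_E,\qquad W_U'=W_UO^\top,\qquad c'=Oc,\qquad T_l'=O\circ T_l\circ O^\top\ \text{ for all } l.
\]
\end{cor}

\begin{proof}
Sufficiency holds because $N$ commutes with $O$. Conversely, the models agree everywhere by analyticity. Stacks are surjective, so the logits at one position fill the image of the open unit ball under $W_U$, and likewise under $W_U'$. Thus $d=d'$ and $W_U'=W_UO^\top$ for an orthogonal $O$. As $W_U$ and $N$ are injective, $F'(W_E'Y)=OF(W_EY)$. The linear map $W_E'-OW_E$ is therefore bounded on the whole space, hence zero. So $F'=O\circ F\circ O^\top$, and Theorem \ref{thm:main} applies.
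\end{proof}

\subsection{Why the Hypotheses Are Needed}

Each of the following changes destroys uniqueness. Recall that $\sigma(t)-\sigma(-t)=t$ lets a plain MLP compute any linear map.
\begin{itemize}
\item[(a)] \emph{No normalization.} Every linear map is then a sublayer, and matrices do not factor uniquely.
\item[(b)] \emph{Normalization with $\varepsilon=0$.} The sublayers $x\mapsto x+ax/|x|$ with $a>0$ compose by adding their constants $a$. So the small constant $\varepsilon$ in RMSNorm is essential to Theorem \ref{thm:main}.
\item[(c)] \emph{ReLU.} For a unit vector $e$, the updates $\operatorname{ReLU}(\ip eu)e$ and $-\operatorname{ReLU}(-\ip eu)e$ act on opposite half-spaces and preserve them. The two sublayers commute and can be merged.
\item[(d)] \emph{Two tokens.} For $n=2$, three heads with circuits $a,-a,0$ and matrices $V,V,-2V$ cancel. So \eqref{eq:n} is sharp when $\rho=1$.
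\item[(e)] \emph{A finite set of input tokens.} A sufficiently wide MLP can vanish on all the normalized token embeddings without being trivial. It can be inserted as a first sublayer with no effect on these inputs.
\end{itemize}

\section{Discussion and Conclusion}

For the pre-normalized Transformers of Theorem \ref{thm:main}, depth creates neither new symmetries nor new linear relations. All weights that realize a given function, degenerate ones included, are obtained from one-layer rearrangements and the insertion of trivial sublayers. This is a complete description of the kind sought in \cite{Zhang}, for the activations and normalization used in practice.

Several questions remain. Theorem \ref{thm:main} does not cover MLPs of SwiGLU type with arbitrary biases, although Theorem \ref{thm:indep} does. What is missing is a version of Lemma \ref{lem:shift} for quadratic updates. We have not treated post-normalization, or embeddings and unembeddings of deficient rank. Finally, our results concern exact equality. Example (b) shows that some different models become close as $\varepsilon\to0$, so any quantitative version must depend on $\varepsilon$.

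\end{document}
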